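# Value-Dependent Jumps in the Master Equation: A Sharp Cocoercivity Threshold and the Worst-Case Lifespan

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhang solved, on a short time interval, a master equation in which the size of a jump depends on the value of the unknown just before the jump. We ask whether monotone data remove the restriction on time, and show that they do not. We consider the class in which the forward coefficients depend only on time, the mark and the value, the jump is cocoercive in the value with the dissipative sign, and the running and terminal data are cocoercive on $L^2$. No coefficient depends on the martingale integrands. For this class we compute an explicit time $T^*\in[0,\infty]$. If $T<T^*$, the McKean–Vlasov forward-backward system is uniquely solvable and, for smooth coefficients, the master equation has a unique classical solution with bounded derivatives. If $T>T^*$, some smooth, uniformly elliptic member of the class has two solutions and no such classical solution. For the scalar model $dX=-aY_-dN$, uniqueness holds on all horizons and for all Lipschitz, $1/\Lambda$-cocoercive terminal data exactly when $a\Lambda\le4$. In this model no such bound is needed for bounded nondecreasing Lipschitz data without mean-field interaction, and no positive bound suffices for data that are only monotone and $\Lambda$-Lipschitz.

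## 1 Introduction

The subject of this paper is the long-time solvability of the master equation

$$
\partial_tV+\mathcal L^V\big[V(t,\cdot,\mu)\big](x)+\int_{\mathbb R^d}\mathcal L^V\Big[\frac{\delta V}{\delta\mu}(t,x,\mu,\cdot)\Big](v)\,\mu(dv)+f(t,x,\mu,V)=0,\qquad V(T,\cdot,\cdot)=g,\tag{1}
$$

for $V:[0,T]\times\mathbb R^d\times\mathcal P_2(\mathbb R^d)\to\mathbb R^d$. Here

$$
\mathcal L^V[\varphi](x)=b\cdot\nabla\varphi(x)+\tfrac12\sigma\sigma^{\intercal}:\nabla^2\varphi(x)+\int_E\big(\varphi(x+h(\theta))-\varphi(x)\big)\nu(d\theta),
$$

the measure $\nu$ is finite, and $b,\sigma,h(\theta)$ are evaluated at $(t,x,\mu,V(t,x,\mu))$.

For diffusions, master equations are well posed for short times in great generality [9, 18]. They are well posed for all times under Lasry–Lions monotonicity [7] or displacement monotonicity [11]; see also [1, 5, 17]. With jumps, Li [14] treated the decoupled case. Liu and Zhang [16] let $h$ depend on $V$, with a Lipschitz constant $L(\theta)$ that may be unbounded in the mark, and obtained classical solutions for small $T$. For $d=1$, (1) is their equation with coefficients independent of $\partial_xV\sigma$. For $d>1$ we take $V$ vector valued, as in [9], so that monotonicity has its usual meaning.

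It is natural to expect that monotone data, together with jumps directed against the value, give a global solution. The global monotone theories with jumps, due to Li and Min [15] and Feng and Garry [10], do not decide this. Their conditions pair the increment of $h$ with the increment of the backward jump integrand $H$. If no coefficient depends on $H$, this pairing is linear in $H$, and for forward and backward variables of equal dimension the conditions force $h$ to be independent of the value. The global theorem of [19] concerns non-degenerate equations without mean field. Results under weak coupling are surveyed in [10].

The expectation turns out to be false. Consider the scalar model

$$
dX_t=-aY_{t-}\,dN_t,\qquad Y_t=\mathbb E\big[g(X_T,\mathbb P_{X_T})\,\big|\,\mathscr F_t\big],\tag{2}
$$

where $N$ is a Poisson process and $a>0$. Theorem 5 gives three regimes.

- If $g=g(x)$ is bounded, nondecreasing and Lipschitz, (2) is uniquely solvable for every $T$.
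- If $g$ ranges over the Lipschitz, $1/\Lambda$-cocoercive functions, uniqueness for every $T$ holds if and only if $a\Lambda\le4$. Above this threshold it fails for a smooth gradient of a functional that is both displacement convex and convex in the linear sense.
- If $g$ is only monotone and $\Lambda$-Lipschitz on $L^2$, uniqueness can fail for large $T$, however small $a\Lambda$ is.

The reason is that the pairing of the differences of two solutions picks up the term $-a\,\Delta Y_{t-}\Delta Y_t$ at a jump. This term has the wrong sign when $\Delta Y$ changes sign. A mean-field interaction can read the parity of the number of jumps from $X_T$ and feed it back into $Y$.

The main result is quantitative. Assumption 3 below describes a class by a drift dissipation $\beta$, a volatility slope $\varsigma$, a jump slope $L(\theta)$, and constants $\Gamma,\Lambda$ for $f,g$. Its worst-case lifespan is

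$$
T^*=\int_0^{1/\Lambda}\frac{dk}{R(k)^+},\qquad R(k)=\Gamma k^2-\beta+\frac{\varsigma^2}{4k}+\int_EL(\theta)\Big(\frac{L(\theta)}{4k}-1\Big)^+\nu(d\theta).\tag{3}
$$

Theorems 2 and 3 treat $T<T^*$, and Theorem 4 gives a counterexample for every $T>T^*$. We do not decide the case $T=T^*$. The positive results hold under a more general criterion, Assumption 2, in which $b,\sigma,h,f$ may all depend on $(x,\mu,y)$.

The positive part uses known methods. Propagation of cocoercivity goes back to Lions and appears in [4, 5, 17]. Our Lyapunov functional is a bridge in the sense of Yong [20], and the continuation argument is that of Hu and Peng [13]. The differentiation scheme follows [6, 9, 14, 16]. The main new point is that the resulting estimate cannot be improved, even with one space dimension and smooth Markovian coefficients. Earlier non-uniqueness examples, such as [8], use non-monotone couplings. We store an extremal martingale in the state and return it through a low-rank interaction. This last step resembles the necessity proof of the small-gain theorem in control theory.

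Section 2 fixes notation. Section 3 solves the McKean–Vlasov forward-backward equations (MV-FBSDEs), Section 4 differentiates their solutions, and Section 5 treats (1). Section 6 proves that $T^*$ is optimal, and Section 7 studies (2).

## 2 Preliminary

### 2.1 Notations

Let $W$ be a $d$-dimensional Brownian motion. Let $N$ be a Poisson random measure with intensity $dt\,\nu(d\theta)$ on a Polish mark space $E$, where $0<\nu(E)<\infty$, and let $\tilde N$ be its compensated version. The filtration is the augmented one generated by $W$, $N$ and an atomless $\sigma$-field $\mathscr F_0$, these three being independent.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $\mu(\varphi)=\int\varphi\,d\mu$. The space $\mathcal P_2$ carries the distance $W_2$. The space $\mathcal S^p$ consists of adapted càdlàg processes with $\mathbb E\sup|X|^p<\infty$. The spaces $\mathcal M^2$ and $\mathcal K^2_\nu$ consist of predictable integrands that are square integrable for $dt\,d\mathbb P$ and $dt\,d\mathbb P\,d\nu$. A tilde on a random variable denotes an independent copy.

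### 2.2 Differentiability in the measure variable

We denote the Lions derivative by $\partial_\mu$. Equation (1) involves only derivatives and increments of $\delta V/\delta\mu$ in $v$, and these are read through $\partial_v\frac{\delta V}{\delta\mu}=\partial_\mu V$.

We use the Itô–Lions formula of [12, Section 3]. Suppose $\partial_\mu\varphi$ and $\partial_v\partial_\mu\varphi$ are bounded and jointly continuous. Let $dX=b_sds+\sigma_sdW+\int h_s\,dN$, with $X_0\in L^2$, $b,\sigma\in\mathcal M^2$ and $h\in\mathcal K^2_\nu$, and put $\mu_s=\mathbb P_{X_s}$. Then $\varphi(\mu_s)$ is absolutely continuous, with derivative

$$
\mathbb E\Big[\partial_\mu\varphi(\mu_s,X_s)b_s+\tfrac12\partial_v\partial_\mu\varphi(\mu_s,X_s):\sigma_s\sigma_s^{\intercal}+\int_E\!\int_0^1\partial_\mu\varphi(\mu_s,X_s+rh_s)h_s\,dr\,d\nu\Big].\tag{4}
$$

**Definition 1.** A *classical solution* of (1) is a jointly continuous $V$ satisfying (1) pointwise, such that $\partial_tV$ is jointly continuous and $\partial_xV,\partial_x^2V,\partial_\mu V,\partial_v\partial_\mu V$ are bounded and jointly continuous.

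### 2.3 Monotone and cocoercive functions

The symbol $\Delta$ always denotes a difference of two objects, never a jump. For $\xi,\xi'\in L^2$, put $\Delta\xi=\xi-\xi'$ and $\Delta g=g(\xi,\mathbb P_\xi)-g(\xi',\mathbb P_{\xi'})$.

**Definition 2.** The function $g$ is *monotone* if $\mathbb E[\Delta g\cdot\Delta\xi]\ge0$ for all $\xi,\xi'$. For $\Lambda\ge0$, we write $g\in\mathscr G(\Lambda)$ if

$$\|\Delta g\|^2\le\Lambda\,\mathbb E[\Delta g\cdot\Delta\xi]\quad\text{for all }\xi,\xi'.$$

For $\Lambda>0$ this is $1/\Lambda$-cocoercivity.

The main example is the Lions derivative of a functional whose lift has second variation between $0$ and $\Lambda$ [3]. Indeed, then $\Delta g=A\Delta\xi$, where the averaged Hessian $A$ is symmetric with $0\le A\le\Lambda$, so that $A^2\le\Lambda A$.

## 3 The well-posedness of MV-FBSDEs

On $[t,T]$ consider

$$
\begin{cases}
dX_s=b(s,X_s,\mu_s,Y_s)ds+\sigma(s,X_s,\mu_s,Y_s)dW_s+\displaystyle\int_Eh(s,X_{s-},\mu_s,Y_{s-},\theta)N(ds,d\theta),\\[2mm]
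dY_s=-f(s,X_s,\mu_s,Y_s)ds+Z_sdW_s+\displaystyle\int_EH_s(\theta)\tilde N(ds,d\theta),\qquad Y_T=g(X_T,\mu_T).
\end{cases}\tag{5}
$$

In the *MV-FBSDE*, $X_t=\xi\in L^2(\mathscr F_t)$ and $\mu_s=\mathbb P_{X_s}$. In the *frozen FBSDE*, this flow is kept fixed and $X_t=x$. Solutions lie in $\mathcal S^2\times\mathcal S^2\times\mathcal M^2\times\mathcal K^2_\nu$, and we write $U=(X,Y)$.

### 3.1 Assumptions

**Assumption 1.** The coefficients are Borel. The functions $b,\sigma,f,g$ are $K$-Lipschitz in $(x,\mu,y)$ and bounded by $K$ at $(0,\delta_0,0)$. The same holds for $h(\cdot,\theta)$ with a constant $K(\theta)\ge1$ such that $\int K(\theta)^2\nu(d\theta)<\infty$.

**Assumption 2.** There is $\kappa\in C^1([0,T];(0,\infty))$ such that $g\in\mathscr G(1/\kappa(T))$ and, at each time and for all $\xi,\xi',\eta,\eta'\in L^2$,

$$
\mathbb E\Big[\Delta b\cdot\Delta\eta-\Delta f\cdot(\Delta\xi-2\kappa\Delta\eta)+\frac{|\Delta\sigma|^2}{4\kappa}+\int_E\Big(\Delta h\cdot\Delta\eta+\frac{|\Delta h|^2}{4\kappa}\Big)d\nu\Big]\le\dot\kappa\,\|\Delta\eta\|^2.\tag{6}
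$$

The differences are taken between $(\xi,\mathbb P_\xi,\eta)$ and $(\xi',\mathbb P_{\xi'},\eta')$.

### 3.2 Existence, uniqueness and stability

We treat (5) and its linearizations together. A *system* $\mathbf A$ assigns to each $U\in\mathcal S^2\times\mathcal S^2$ a tuple

$$(b,\sigma,h,f,g)[U]\in\mathcal M^2\times\mathcal M^2\times\mathcal K^2_\nu\times\mathcal M^2\times L^2(\mathscr F_T).$$

It is *admissible* if there are a constant $K'$ and a positive Lipschitz function $\kappa$ such that, for all $U,U'$:

- for a.e. $s$, the $L^2$ norms of $\Delta b_s,\Delta\sigma_s,\Delta h_s,\Delta f_s$ are at most $K'\|\Delta U_s\|$;
- for a.e. $s$, (6) holds with $(\Delta\xi,\Delta\eta)=\Delta U_s$;
- $\mathbb E[\Delta g\cdot\Delta X_T]\ge\kappa(T)\|\Delta g\|^2$.

An *input* consists of an initial value in $L^2(\mathscr F_0)$ and a tuple in the product space above, which is added to the coefficients.

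**Lemma 1.** *For an admissible system and any input, the FBSDE has a unique solution. It is Lipschitz in the input, with a constant depending only on $K',T,\nu(E)$ and bounds for $\kappa,1/\kappa,\dot\kappa$.*

*Proof.* Take two solutions. Let $n$ be the norm of their difference and $\iota$ the norm of the difference of their inputs. Set

$$Q_s=\mathbb E[\Delta X_s\cdot\Delta Y_s]-\kappa(s)\|\Delta Y_s\|^2.$$

By Itô's formula, up to input terms whose time integral is at most $C\iota n$,

$$
\begin{aligned}
\dot Q=\mathbb E\Big[&\Delta b\cdot\Delta Y-\Delta f\cdot(\Delta X-2\kappa\Delta Y)+\Delta\sigma:\Delta Z-\kappa|\Delta Z|^2\\
&+\int_E\big(\Delta h\cdot(\Delta Y+\Delta H)-\kappa|\Delta H|^2\big)d\nu\Big]-\dot\kappa\|\Delta Y\|^2 .
\end{aligned}
$$

Maximizing over $\Delta Z,\Delta H$ and using (6) shows that this expression is nonpositive. The terminal condition gives $Q_T\ge-C\iota(n+\iota)$. Hence $Q_s\ge-C\iota(n+\iota)$ for all $s$, and therefore

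$$\|\Delta Y_s\|^2\le C\|\Delta X_s\|^2+C\iota(n+\iota).$$

Gronwall's lemma in the forward equation yields $\mathbb E\sup|\Delta X|^2\le C\iota(n+\iota)$. The backward equation then gives $n^2\le C\iota(n+\iota)$, so $n\le C\iota$.

For existence, let $\mathbf A^0$ have drift $-\|\dot\kappa\|_\infty Y$ and all other coefficients zero. It is admissible, and it is solvable for every input by martingale representation. The admissibility conditions are convex in the coefficients. Thus $\mathbf A^\tau=(1-\tau)\mathbf A^0+\tau\mathbf A$ is admissible, uniformly in $\tau\in[0,1]$.

Suppose $\mathbf A^\tau$ is solvable for every input. Map $U$ to the solution of $\mathbf A^\tau$ with the extra input $\delta(\mathbf A[U]-\mathbf A^0[U])$. By the estimate above, this map is a contraction for $\delta\le\delta_0$, with $\delta_0$ independent of $\tau$. Its fixed point solves $\mathbf A^{\tau+\delta}$. Finitely many steps reach $\tau=1$. ∎

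In particular, a quadruple that satisfies an admissible equation up to a residual of norm $\iota$ lies within $C\iota$ of its solution. We refer to this fact as *stability*.

**Theorem 1.** *Under Assumptions 1 and 2, the MV-FBSDE and the frozen FBSDE have unique solutions. The flow depends on $\xi$ only through $\mu=\mathbb P_\xi$. The initial value $V(t,x,\mu):=Y_t^{t,x,\mu}$ of the frozen solution is deterministic, jointly continuous, and Lipschitz in $(x,\mu)$ uniformly in $t$. Both solutions satisfy $Y_s=V(s,X_s,\mu_s)$.*

*Proof.* The MV system is admissible by assumption. For the frozen system, take $\zeta$ with a given law and an independent event $A$ of probability $\varepsilon$. Apply (6) to

$$(\xi,\eta)=(x,y)1_A+(\zeta,0)1_{A^c},\qquad(\xi',\eta')=(x',y')1_A+(\zeta,0)1_{A^c}.$$

On $A^c$ the integrand is a sum of squares and can be discarded. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives (6) pointwise, with the measure fixed. The same argument applies to $g$. So the frozen system is admissible, and Lemma 1 on $[t,T]$ solves both equations.

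Lemma 1 does not use atomlessness. We may therefore solve on the canonical space of the initial value and the noise increments after $t$, and pull the solution back. By uniqueness, the flow depends only on $\mu$, and $Y_t^{t,x,\mu}$ is deterministic.

Stability, applied to optimally coupled initial values, gives $\sup_sW_2(\mu_s,\mu_s')\le CW_2(\mu,\mu')$. Applied to the frozen system, it then gives the Lipschitz bound for $V$. A frozen solution started at time $s$ from $\zeta\in L^2(\mathscr F_s)$ has $Y_s=V(s,\zeta,\mu_s)$. This follows by pasting when $\zeta$ is simple, and by stability in general. Restricting solutions to $[s,T]$ proves the last assertion.

For continuity in $t$, take $\xi\in L^2(\mathscr F_0)$, multiply $b,\sigma,h,f$ by $1_{\{s>t\}}$, and replace $\kappa(s)$ by $\kappa(s\vee t)$. All systems then live on $[0,T]$ and are uniformly admissible, and $V(t,x,\mu)=Y_0^{t,x,\mu}$. The solution for $t$ solves the system for $t'$ with a residual that tends to zero as $t'\to t$. Stability, applied first to the MV system and then to the frozen one, concludes the proof. ∎

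### 3.3 The lifespan of the cocoercive class

Fix $\Lambda>0$, $\Gamma\ge0$, $\varsigma\ge0$, $\beta\in\mathbb R$ and a Borel function $L:E\to(0,\infty)$.

**Assumption 3.** The functions $b,\sigma,h$ do not depend on $(x,\mu)$, and $f$ does not depend on $y$. Moreover $g\in\mathscr G(\Lambda)$, $f(t,\cdot,\cdot)\in\mathscr G(\Gamma)$ for each $t$, and

$$\Delta b\cdot\Delta y\le-\beta|\Delta y|^2,\qquad|\Delta\sigma|\le\varsigma|\Delta y|,\qquad|\Delta h|^2\le-L(\theta)\,\Delta h\cdot\Delta y.$$

For $d=1$ the last condition says that $-L(\theta)\le\partial_yh\le0$.

Define $R$ and $T^*$ by (3), with $1/0=\infty$ and $1/\infty=0$. If $\int L^2d\nu=\infty$, then $R\equiv\infty$ and $T^*=0$. Otherwise $R$ is finite and convex, with $R(0+)=\infty$. In that case $T^*>0$, and $T^*=\infty$ exactly when $R(k)\le0$ for some $k\in(0,1/\Lambda]$.

**Theorem 2.** *Under Assumptions 1 and 3, if $T<T^*$, then Assumption 2 holds, and so do the conclusions of Theorem 1.*

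*Proof.* Since $|\Delta h|\le L|\Delta y|$, we have

$$\Delta h\cdot\Delta y+\frac{|\Delta h|^2}{4\kappa}\le\Big(\frac1{4\kappa}-\frac1L\Big)|\Delta h|^2\le L\Big(\frac L{4\kappa}-1\Big)^+|\Delta y|^2.$$

If $\Gamma>0$, the terms of (6) containing $f$ are at most

$$-\|\Delta f\|^2/\Gamma+2\kappa\|\Delta f\|\|\Delta\eta\|\le\Gamma\kappa^2\|\Delta\eta\|^2.$$

They vanish if $\Gamma=0$. So the left side of (6) is at most $R(\kappa)\|\Delta\eta\|^2$.

If $R(k)\le0$ for some $k\le1/\Lambda$, take $\kappa\equiv k$. Otherwise solve $\dot\kappa=R(\kappa)$ with $\kappa(T)=1/\Lambda$. This solution is positive on $[0,T]$ because $T<T^*$. ∎

**Remark 1.** If $\Gamma=0$, then $R$ is nonincreasing, and $T^*=\infty$ if and only if

$$\frac{\Lambda\varsigma^2}4+\int_EL\Big(\frac{\Lambda L}4-1\Big)^+d\nu\le\beta.$$

If also $\beta=\varsigma=0$, this means $\Lambda L\le4$ $\nu$-a.e., whatever the total intensity. An essentially unbounded $L$ then always gives a finite lifespan. For constant $L$ with $u=4/(\Lambda L)<1$, the lifespan is

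$$T^*=\frac{-\log(1-u)-u}{4\nu(E)}.$$

## 4 The derivatives of the solution

Let $\Sigma(s,w,\mu)$, with $w=(x,y)$, stand for any of the five coefficients.

**Assumption 4.** The function $\sigma$ is bounded. Each $\Sigma$ and its derivatives $\partial_w\Sigma,\partial_w^2\Sigma,\partial_\mu\Sigma,\partial_v\partial_\mu\Sigma$ are jointly continuous (for each $\theta$, and Borel in $\theta$). These derivatives are bounded by $K$ and are $K$-Lipschitz in $(w,\mu,v)$. For $h$ the constant is $K(\theta)$, and $\int K(\theta)^p\nu(d\theta)<\infty$ for all $p$.

The last condition follows from the exponential moment condition of [16].

In this section Assumptions 1, 2 and 4 are in force. As in the proof of Theorem 1, the coefficients are switched off before $t$ and $\xi$ is $\mathscr F_0$-measurable. We write $U$ for the MV solution and $U^x$ for the frozen one. Left limits are understood in jump terms. The linearized systems are

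$$
\begin{aligned}
\mathbf D[\mathcal U]_s&=\partial_w\Sigma(s,U_s,\mu_s)\mathcal U_s+\tilde{\mathbb E}\big[\partial_\mu\Sigma(s,U_s,\mu_s,\tilde X_s)\tilde{\mathcal X}_s\big],\\
\mathbf D^x[\mathcal U]_s&=\partial_w\Sigma(s,U^x_s,\mu_s)\mathcal U_s,
\end{aligned}
$$

where $\mathcal U=(\mathcal X,\mathcal Y)$. They are limits of difference quotients of admissible systems, so they are admissible with the same constants.

### 4.1 Derivatives with respect to $x$

**Proposition 1.** *The map $x\mapsto U^x\in\mathcal S^2$ is twice differentiable. The derivative $\partial_xU^x$ is bounded and continuous in $(t,x,\mu)$ with values in every $\mathcal S^p$. The same holds for $\partial_x^2U^x$ with values in $\mathcal S^2$.*

*Proof.* Theorem 1 gives $|Y^x-Y^{x'}|\le C|X^x-X^{x'}|$. The standard moment estimate for Lipschitz equations with jumps (Kunita's inequality [2] and Gronwall's lemma) yields

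$$\|U^x-U^{x'}\|_{\mathcal S^p}\le C_p|x-x'|.$$

Let $\partial_xU^x$ solve $\mathbf D^x$ with the identity matrix as initial value. By Taylor's formula, $U^{x+e}-U^x-\partial_xU^xe$ solves $\mathbf D^x$ with an input of norm $O(|e|^2)$. This proves differentiability in $\mathcal S^2$. Fatou's lemma bounds $\partial_xU^x$ in every $\mathcal S^p$, and interpolation gives differentiability there.

Next, $\partial_xU^{x+e}-\partial_xU^x$ solves $\mathbf D^x$ with zero initial value and input

$$\big(\partial_w\Sigma(s,U^{x+e}_s,\mu_s)-\partial_w\Sigma(s,U^x_s,\mu_s)\big)\partial_xU_s^{x+e}.$$

This input is $O(|e|)$. Hence $\partial_xU^x$ is continuous in $x$ in $\mathcal S^2$, and so in every $\mathcal S^p$. The input therefore equals $\partial_w^2\Sigma[\partial_xU^xe,\partial_xU^x]+o(|e|)$. Thus $\partial_x^2U^x$ exists and solves $\mathbf D^x$ with the input $\partial_w^2\Sigma[\partial_xU^x,\partial_xU^x]$, whose norm is bounded.

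Finally, insert the first derivative for $(t,x,\mu)$ into its equation for nearby parameters. The residual tends to zero by dominated convergence, so stability gives continuity. The same argument then applies to the second derivative. ∎

### 4.2 Derivatives with respect to $\mu$

**Proposition 2.** *The derivatives $\partial_\mu V$ and $\partial_v\partial_\mu V$ exist, and they are bounded and jointly continuous.*

*Proof.* For $\eta\in L^2(\mathscr F_0)$, let $\mathcal U^\eta$ solve $\mathbf D$ with initial value $\eta$. Let $\mathcal U^{x,\eta}$ solve $\mathbf D^x$ with zero initial value and input $\tilde{\mathbb E}[\partial_\mu\Sigma(s,U_s^x,\mu_s,\tilde X_s)\tilde{\mathcal X}^\eta_s]$.

By dominated convergence, $U+\varepsilon\mathcal U^\eta$ solves the MV-FBSDE from $\xi+\varepsilon\eta$ with residual $o(\varepsilon)$. By stability, $U^x+\varepsilon\mathcal U^{x,\eta}$ then solves the corresponding frozen equation with residual $o(\varepsilon)$. So the derivative of the lift of $V$ in the direction $\eta$ is $\mathbb E\mathcal Y_0^{x,\eta}$.

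Let $\mathcal B$ be the Banach space of five-tuples $\pi$ of Borel functions of $(s,w)$, one for each coefficient, with the supremum norm. The component for $h$ also depends on $\theta$ and carries the weight $1/K(\theta)$. For $\pi\in\mathcal B$, define two solutions with zero initial value:

- $\mathcal U[\pi]$ solves $\mathbf D$ with input $\pi(s,U_s)$;
- $\mathcal U^x[\pi]$ solves $\mathbf D^x$ with input $\pi(s,U^x_s)+\tilde{\mathbb E}[\partial_\mu\Sigma(s,U_s^x,\mu_s,\tilde X_s)\tilde{\mathcal X}_s[\pi]]$.

By Lemma 1, $\ell(\pi):=\mathbb E\mathcal Y^x_0[\pi]$ is linear and bounded, uniformly in $(t,x,\xi)$.

Let $\hat U$ solve the frozen linearized equation along $U$, with initial value $\eta$. Subtracting equations gives $\mathcal U^\eta=\hat U+\mathcal U[\pi^\eta]$ and $\mathcal U^{x,\eta}=\mathcal U^x[\pi^\eta]$, where

$$\pi^\eta(s,w)=\mathbb E\big[\partial_\mu\Sigma(s,w,\mu_s,X_s)\hat X_s\big].$$

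We claim that

$$\pi^\eta=\mathbb E[\pi_\xi\,\eta],\qquad\text{where }\ \pi_v(s,w):=\mathbb E\big[\partial_\mu\Sigma(s,w,\mu_s,X^v_s)\,\partial_xX_s^v\big].$$

Keep the flow fixed and replace $\xi$ by a simple $\mathscr F_0$-measurable variable. The identity then follows by pasting, because $(U^v,\partial_xU^v)$ is independent of $\mathscr F_0$. Stability extends it to $\xi$.

By Proposition 1 and Assumption 4, $v\mapsto\pi_v$ is bounded and $C^1$ with values in $\mathcal B$. Its derivative is bounded and equals

$$\partial_v\pi_v=\mathbb E\big[\partial_v\partial_\mu\Sigma\,[\partial_xX^v,\partial_xX^v]+\partial_\mu\Sigma\,\partial_x^2X^v\big].$$

Hence the directional derivative of $V$ is $\mathbb E[\ell(\pi_\xi)\eta]$.

The functions $\pi_v$ and $\partial_v\pi_v$ are uniformly Lipschitz in $w$, and for $s\ne t$ they are continuous in $(t,\mu,v)$. Stability and dominated convergence show that $\ell(\pi_v)$ and $\ell(\partial_v\pi_v)$ are continuous in $(t,x,\xi,v)$. The Gateaux derivative is thus continuous in $\xi$, so it is a Fréchet derivative.

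By the canonical-space argument, these quantities depend on $\xi$ only through its law. Every $W_2$-convergent sequence can be realized by a convergent sequence in $L^2(\mathscr F_0)$. Therefore $\partial_\mu V=\ell(\pi_v)$ and $\partial_v\partial_\mu V=\ell(\partial_v\pi_v)$ have the stated properties. ∎

## 5 The related master equation

The next lemma uses no monotonicity.

**Lemma 2.** *Let Assumptions 1 and 4 hold, and let $V'$ be a classical solution of (1). Then every solution of the MV-FBSDE, and of the associated frozen FBSDE, satisfies $Y_s=V'(s,X_s,\mu_s)$. In particular, the MV-FBSDE has at most one solution.*

*Proof.* Put $D_s=Y_s-V'(s,X_s,\mu_s)$. By Itô's formula, (4) and (1), $D$ is a martingale plus a drift. The drift consists of differences between terms evaluated at $Y_s$ and at $V'(s,X_s,\mu_s)$. Since $\sigma$ and the derivatives of $V'$ are bounded, its size is at most $C(|D_s|+\mathbb E|D_s|)$. As $D_T=0$,

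$$\mathbb E|D_s|\le C\int_s^T\mathbb E|D_r|\,dr,$$

so $D=0$. The same argument then applies to the frozen equation. Finally, $X$ solves a McKean–Vlasov SDE with Lipschitz coefficients, so it is unique. ∎

**Theorem 3.** *Under Assumptions 1, 2 and 4, $V$ is the unique classical solution of (1). In particular, this holds under Assumptions 1, 3 and 4 when $T<T^*$.*

*Proof.* Propositions 1 and 2 give the derivatives in $x$ and $\mu$. By Theorem 1,

$$V(t,x,\mu)=\mathbb E\Big[V(t+\delta,X^x_{t+\delta},\mu_{t+\delta})+\int_t^{t+\delta}f(s,X^x_s,\mu_s,Y^x_s)\,ds\Big].$$

Expand $s\mapsto V(t+\delta,X_s^x,\mu_s)$ on $[t,t+\delta]$ by Itô's formula and (4). Divide by $\delta$ and let $\delta\downarrow0$, using $Y_t^x=V(t,x,\mu)$ and $Y_t=V(t,\xi,\mu)$. This gives (1) with the right derivative in time.

The other terms of (1) are jointly continuous. A continuous function with a continuous right derivative is $C^1$, so $V$ is a classical solution. Uniqueness follows from Lemma 2 at $s=t$. ∎

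## 6 Non-uniqueness beyond the lifespan

**Theorem 4.** *Fix $d,\nu,\Lambda,\Gamma,\varsigma,\beta,L$, and let $T>T^*$. There are coefficients satisfying Assumptions 1, 3 and 4 such that the MV-FBSDE on $[0,T]$ with $X_0=0$ has two solutions with different terminal laws. In particular, (1) has no classical solution. One can take $\sigma$ uniformly elliptic, and $f(t,\cdot,\cdot)$ and $g$ bounded Lions derivatives of functionals with convex lifts.*

It suffices to treat $d=1$. Further coordinates can be added with $b_i=-\beta y_i$, $\sigma_{ii}=1$ and $h_i=f_i=g_i=0$.

### 6.1 From a linear inequality to two solutions

A *saturation* is a smooth function $S$ with $0\le S'\le1$, $S'$ compactly supported, and $S(y)=y$ near $0$. We use the dynamics

$$b=b^0_t+b_t^1y,\qquad\sigma=\sigma^0_t+\varsigma S_0(y),\qquad h=h_t^0(\theta)+h_t^1(\theta)y.\tag{7}$$

Here $b^0,b^1,\sigma^0,h^0,h^1$ are bounded and deterministic, and $S_0$ is a saturation. Put

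$$
\begin{aligned}
X_t^0&=\int_0^t\Big(b^0_sds+\sigma_s^0dW_s+\int_Eh_s^0\,N(ds,d\theta)\Big),\\
(\mathcal JY)_t&=\int_0^tY_{s-}\Big(b^1_sds+\varsigma\,dW_s+\int_Eh^1_s\,N(ds,d\theta)\Big).
\end{aligned}
$$

The operator $\mathcal J$ is bounded on $\mathcal S^2$. When $Y$ is uniformly small, the forward equation reads $X=X^0+\mathcal JY$.

**Lemma 3.** *Let $u(x)$ and $v(t,x)$ be bounded, continuous, and Lipschitz in $x$. For small $\varepsilon$, the FBSDE with dynamics (7), terminal function $\varepsilon u$, driver $\varepsilon v$ and $X_0=0$ has a solution satisfying, in $\mathcal S^2$,*

$$X^\varepsilon=X^0+\varepsilon\,\mathcal J\,\mathbb E\Big[u(X^0_T)+\int_\cdot^Tv(s,X_s^0)ds\,\Big|\,\mathscr F_\cdot\Big]+O(\varepsilon^2).$$

*Proof.* The map $X\mapsto X^0+\varepsilon\mathcal J\,\mathbb E[u(X_T)+\int_\cdot^Tv(s,X_s)ds\,|\,\mathscr F_\cdot]$ has Lipschitz constant $O(\varepsilon)$ on $\mathcal S^2$. Its fixed point is $X^0+O(\varepsilon)$, and one substitution gives the expansion. The backward component is bounded by $C\varepsilon$, so the saturation is inactive. ∎

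The next lemma extends a rank-one interaction to a globally cocoercive function.

**Lemma 4.** *Fix $\phi\in C_c^\infty(\mathbb R)$ with primitive $\Phi$, and fix $\delta\in(0,1)$ and $\varrho_0,M>0$. There is a nondecreasing $\psi$, with $\psi'\in C_c^\infty$, such that the following holds for all small $\varepsilon$. For $c\in[0,1-\delta]$, $\varrho\ge\varrho_0$ and $|m|\le\|\Phi\|_\infty$, there is $G_{c,\varrho,m}\in\mathscr G(1)$ with*

$$G_{c,\varrho,m}(x,\mu)=\frac c\varrho\big(\mu(\Phi)-m\big)\phi(x)+\varepsilon\psi(x)\tag{8}$$

*whenever $|\mu(\Phi)-m|\le M\varepsilon$ and $\mu(\phi^2)\le(1+\delta/2)\varrho$. It is the Lions derivative of a functional with convex lift. It is also a bounded smooth function of $(c,\varrho,m,x,\mu(\Phi),\mu(\phi^2))$ with bounded derivatives.*

*Proof.* Take a saturation $S$ equal to the identity on $[-M,M]$, and put $\bar S(z)=\int_0^zS$. Take a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1+\delta/2]$ and to $0$ on $[1+\delta,\infty)$. Let $G$ be the Lions derivative of

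$$F\big(\mu(\Phi),\mu(\phi^2)\big)+\varepsilon\mu(\Psi),\qquad F(p,q)=\frac c\varrho\,\varepsilon^2\bar S\Big(\frac{p-m}\varepsilon\Big)\omega\Big(\frac q\varrho\Big),\qquad\Psi'=\psi.\tag{9}$$

Then (8) and the smoothness are immediate.

For $|p|\le\|\Phi\|_\infty$, the derivatives $F_p,F_q,F_{pq},F_{qq}$ are $O(\varepsilon)$, because $|\bar S(z)|\le\|S\|_\infty|z|$. Also $0\le F_{pp}\le c\,\omega(q/\varrho)/\varrho$. The second variation of the lift at $\xi$ in the direction $\zeta$ is therefore

$$F_{pp}\,\big(\mathbb E[\phi(\xi)\zeta]\big)^2+\varepsilon\,\mathbb E[\psi'(\xi)\zeta^2]+\mathrm{err},\qquad|\mathrm{err}|\le C_0\,\varepsilon\,\mathbb E\big[1_{\operatorname{supp}\phi}(\xi)\zeta^2\big].$$

The constant $C_0$ does not depend on $\psi,\varepsilon,c,\varrho,m$. Choose $\psi'\ge C_0$ on $\operatorname{supp}\phi$, so that the second variation is nonnegative.

By Cauchy–Schwarz and the cutoff $\omega$, the first term is at most $c(1+\delta)\|\zeta\|^2\le(1-\delta^2)\|\zeta\|^2$. For small $\varepsilon$ the second variation is thus at most $\|\zeta\|^2$, and $G\in\mathscr G(1)$ by Section 2.3. ∎

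Fix a continuous function $p\ge0$ on $[0,T]$. For $\mathcal E\in\mathcal S^2$ define

$$\mathsf Y_t=\mathbb E\Big[\mathcal E_T+\int_t^Tp(s)\mathcal E_s\,ds\,\Big|\,\mathscr F_t\Big],\qquad\varrho(t)=\mathbb E\mathcal E_t^2,\qquad z(t)=\mathbb E\big[\mathcal E_t(\mathcal J\mathsf Y)_t\big].$$

Call $\mathcal E$ *resonant* if

$$\inf_{[0,T]}\varrho>0,\qquad\Lambda z(T)>\varrho(T),\qquad\inf_{\operatorname{supp}p}(\Gamma z-p\varrho)>0.\tag{10}$$

The last condition is void when $p=0$. Resonance persists under small changes of $\mathcal E$ in $\mathcal S^2$ and of $\mathcal J$ in operator norm.

**Proposition 3.** *Suppose the data in (7) are continuous in $t$, and $\phi(X^0)$ is resonant for some $\phi\in C_c^\infty(\mathbb R)$. Then there are $f(t,\cdot,\cdot)\in\mathscr G(\Gamma)$ and $g\in\mathscr G(\Lambda)$, satisfying Assumptions 1 and 4, for which the MV-FBSDE from $0$ has two solutions with different terminal laws. They are bounded Lions derivatives of functionals with convex lifts.*

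*Proof.* The functions $\varrho$ and $z$ are continuous. Choose $\delta\in(0,1)$ such that $\varrho(T)<(1-\delta)\Lambda z(T)$, and $p\varrho<(1-\delta)\Gamma z$ on $\operatorname{supp}p$. Take $\varrho_0=\inf\varrho$ and $M>\sup|z|$, and let $\psi$ be given by Lemma 4.

For $j=0,1$, let $X^{\varepsilon,j}$ be the solution from Lemma 3 with

$$u=j\phi+\Lambda\psi,\qquad v=jp\phi+\Gamma\psi.$$

Put $m(t)=\mathbb E\Phi(X^{\varepsilon,0}_t)$ and $z^\varepsilon(t)=\varepsilon^{-1}\big(\mathbb E\Phi(X_t^{\varepsilon,1})-m(t)\big)$. By Lemma 3 and Taylor's formula, $z^\varepsilon\to z$ and $\mathbb E\phi^2(X_t^{\varepsilon,j})\to\varrho(t)$, uniformly in $t$. Set

$$c_*=\frac{\varrho(T)}{\Lambda z^\varepsilon(T)},\qquad c(t)=\frac{p(t)\varrho(t)}{\Gamma z^\varepsilon(t)}\ \text{ on }\operatorname{supp}p,\qquad c(t)=0\ \text{ elsewhere}.$$

For small $\varepsilon$ these numbers lie in $[0,1-\delta]$, and $c$ is continuous. Define

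$$g=\Lambda\,G_{c_*,\varrho(T),m(T)},\qquad f(t,\cdot,\cdot)=\Gamma\,G_{c(t),\varrho(t),m(t)}.$$

Along the laws of $X^{\varepsilon,j}$, formula (8) gives $g=\varepsilon(j\phi+\Lambda\psi)$ and $f=\varepsilon(jp\phi+\Gamma\psi)$. Hence both processes solve the same MV-FBSDE. Their terminal laws differ because $z^\varepsilon(T)>0$. ∎

### 6.2 Proof of Theorem 4

*Step 1: the slopes.* Since $T^*<\infty$, we have $R>0$ on $(0,1/\Lambda]$. Define $R_n$ by (3) with $L_n=L\wedge n$ and $\Gamma_n=(1-1/n)\Gamma$ in place of $L$ and $\Gamma$. The functions $R_n\wedge n$ equal $n$ near $0$, are continuous on $[0,\infty)$, and increase to $R$.

By compactness, they are positive on $[0,1/\Lambda]$ for large $n$. By dominated convergence, we can then fix $n$ and $k_1>1/\Lambda$ such that $R_n\wedge n>0$ on $[0,k_1]$ and

$$\vartheta:=\frac1T\int_0^{k_1}\frac{dk}{R_n(k)\wedge n}\le1.$$

Let $r$ solve $\dot r=\vartheta\,(R_n(r)\wedge n)$ with $r(0)=0$. Then $r(T)=k_1$.

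Choose $k_0>0$ such that $R_n(k)-\Gamma_nk^2\ge n$ for $k\le2k_0$, and set $k_t=r(t)\vee k_0$. Choose a continuous $\gamma:[0,T]\to[0,\Gamma_n]$ that vanishes where $r\le k_0$ and equals $\Gamma_n$ where $r\ge2k_0$. Put

$$a_t(\theta)=L_n(\theta)1_{\{L_n(\theta)>4k_t\}},\qquad\bar a_t=\int_Ea_t\,d\nu,\qquad q_t=\varsigma^2+\int_Ea_t^2\,d\nu.$$

Thus $R_n(k_t)=\Gamma_nk_t^2-\beta+q_t/(4k_t)-\bar a_t$. Define

$$h^1=-a,\qquad b^1=\dot r+\bar a-\frac q{2k}+\frac{rq}{4k^2}-\gamma r^2.\tag{11}$$

Clearly $-L\le h^1\le0$. Since $r\le k$,

$$b^1+\beta\le\dot r-R_n(k)+\Gamma_nk^2-\gamma r^2.$$

If $r\le2k_0$, the right side is at most $\dot r-n\le0$. Otherwise it equals $\dot r-R_n(r)\le0$. Hence $b^1\le-\beta$.

*Step 2: a resonant martingale.* Let

$$d\mathcal E_t=\frac{\mathcal E_{t-}}{2k_t}\Big(\varsigma\,dW_t-\int_Ea_t(\theta)\tilde N(dt,d\theta)\Big),\qquad\mathcal E_0=1.$$

Let $y$ solve $\dot y=-\gamma ry$ with $y(T)=1$, and put $p=\gamma ry$. Since $\mathcal E$ is a square-integrable martingale, $\mathsf Y=y\mathcal E$. Itô's formula and (11) give

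$$\dot\varrho=\frac{q}{4k^2}\varrho,\qquad\dot z=y\varrho\Big(b^1-\bar a+\frac q{2k}\Big)=y\varrho\Big(\dot r+\frac{rq}{4k^2}-\gamma r^2\Big)=\frac d{dt}(ry\varrho).$$

Thus $z=ry\varrho$, and $\Lambda z(T)=\Lambda k_1\varrho(T)>\varrho(T)$. If $\Gamma=0$, then $p=0$. Otherwise $r\ge k_0$ on $\operatorname{supp}p$, and there $\Gamma z-p\varrho=(\Gamma-\gamma)z$ is bounded below by a positive constant. So $\mathcal E$ is resonant.

*Step 3: storing the martingale in the state.* Where $a>0$, we have $1-a/(2k)<-1$. Hence $\mathcal E_t=(-1)^{J_t}e^{A_t}$, with

$$
\begin{aligned}
J_t&=\int_0^t\!\!\int_E1_{\{a>0\}}\,dN,\\
A_t&=\int_0^t\frac\varsigma{2k}\,dW+\int_0^t\Big(\frac{\bar a}{2k}-\frac{\varsigma^2}{8k^2}\Big)ds+\int_0^t\!\!\int_E\log\Big|1-\frac a{2k}\Big|\,dN.
\end{aligned}
$$

All these integrands are bounded and deterministic. For an integer $l$ and a number $B>2l+2$, we can therefore choose $b^0,\sigma^0,h^0$ so that $X^0=A+BJ$.

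Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-l,l]$, and supported in $[-l-1,l+1]$. Put

$$\phi(x)=\sum_{j=0}^l(-1)^j\chi(x-jB)\,e^{x-jB}.$$

Then $|\phi|\le e^{l+1}$. On the event $\{\sup_t|A_t|<B-l-1\}$,

$$\phi(X^0_t)=\mathcal E_t\,\chi(A_t)\,1_{\{J_t\le l\}}\quad\text{for all }t.$$

Taking first $l$ and then $B$ large makes $\phi(X^0)$ arbitrarily close to $\mathcal E$ in $\mathcal S^2$. The operator $\mathcal J$ does not depend on these choices, so $\phi(X^0)$ is resonant.

*Step 4: regularization.* Keep $\phi$ and $p$ fixed. Extend $b^0,b^1,h^0,h^1$ by their endpoint values and mollify them in time. Add a small positive constant to $\sigma^0=\varsigma/(2k)$. The constraints $b^1\le-\beta$ and $-L\le h^1\le0$ are preserved.

These changes are small in $L^2(dt)$ and $L^2(dt\,d\nu)$. So $X^0$ changes little in $\mathcal S^2$, $\mathcal J$ changes little in operator norm, and resonance persists. Choose $S_0$ with $\varsigma\|S_0\|_\infty<\inf\sigma^0$.

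The dynamics (7) are now uniformly elliptic and satisfy Assumptions 1, 3 and 4, with $K(\theta)$ bounded. Proposition 3 gives two solutions, and Lemma 2 excludes a classical solution. ∎

## 7 A single Poisson clock

In Theorem 4 the dynamics were chosen together with the data. We now fix the dynamics to be those of (2), with $d=1$ and $N$ of rate $\lambda>0$.

**Theorem 5.** *Let $a,\Lambda>0$.*

1. *If $g=g(x)$ is bounded, nondecreasing and Lipschitz, then (2) has a unique solution for every $T$ and every $X_0\in L^2(\mathscr F_0)$.*
2. *If $a\Lambda\le4$, the same holds for every Lipschitz $g\in\mathscr G(\Lambda)$. If $a\Lambda(1-e^{-4\lambda T})>4$, there is a bounded smooth $g\in\mathscr G(\Lambda)$ for which (2) has two solutions from $X_0=0$. It is the Lions derivative of a functional that has a convex lift and is convex along mixtures.*
3. *If $\lambda T\ge\max\{1,400/(a\Lambda)^2\}$, there is a bounded smooth monotone $g$, with $\|\Delta g\|\le\Lambda\|\Delta\xi\|$, for which (2) has two solutions from $X_0=0$.*

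*Proof.* (1) Let $K$ be the Lipschitz constant of $g$. Let $\mathcal C$ be the set of continuous $v(t,x)$ with $|v|\le\|g\|_\infty$ that are nondecreasing and $K$-Lipschitz in $x$. Given $v\in\mathcal C$, solve for each $x$ the ordinary differential equation

$$-\partial_tu=\lambda\big(v(t,x-au)-u\big),\qquad u(T,x)=g(x).$$

Then $|u|\le\|g\|_\infty$. A difference quotient $p(t)$ of $u$ in $x$ satisfies

$$-\dot p=\lambda\big(\tilde p-(1+a\tilde p)p\big)$$

for some $\tilde p(t)\in[0,K]$. Hence $0\le p\le K$, and $u\in\mathcal C$. By Gronwall's lemma, $v\mapsto u$ is a contraction for an exponentially weighted supremum norm. Let $u$ be its fixed point.

Solving $dX=-au(t,X_-)dN$ and setting $Y=u(t,X)$ gives a solution of (2). For any solution, $D=Y-u(t,X)$ vanishes at $T$ and has drift at most $\lambda aK|D|$ in size. So $D=0$, which proves uniqueness.

(2) The first assertion follows from Theorem 2 and Remark 1. For the second, add $1/a$ to $Y$ and $g$. The jump becomes $1-ay$, so that $X^0=N$ and $\mathcal JY=-a\int Y_-dN$.

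Take $\Gamma=0$, $p=0$ and $\mathcal E_t=(-1)^{N_t}$. Then $\varrho=1$ and $\mathsf Y_t=(-1)^{N_t}e^{-2\lambda(T-t)}$. Therefore

$$z(T)=-a\,\mathbb E\int_0^T\mathsf Y_t\mathsf Y_{t-}\,dN_t=\frac a4\big(1-e^{-4\lambda T}\big),\tag{12}$$

and $\mathcal E$ is resonant. Take $\phi_1\in C_c^\infty$ with $|\phi_1|\le1$ and $\phi_1(j)=(-1)^j$ for $j=0,\dots,l$. For large $l$, $\phi_1(N)$ is resonant, and Proposition 3 applies.

In the proof of that proposition, $\delta$ can be fixed as $l\to\infty$, while $\varrho(T)\to1$. Since $\mu(\phi_1^2)\le1$, the cutoff $\omega$ in (9) then equals $1$ for every $\mu$. So (9) is a convex function of $\mu(\Phi)$ plus a linear term, and it is convex along mixtures.

(3) Use the same shift. Take $\phi_2\in C_c^\infty$ with $|\phi_2|\le1$ and $\phi_2=1$ on $[0,l]$. Let $\phi=(\phi_1,\phi_2)$, with primitive $\Phi$. Put $\tau=\lambda T$, $c=1/(3\sqrt\tau)$ and $P=(1,c)$, and define

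$$\mathsf Y_t=\mathbb E[P\cdot\phi(N_T)\,|\,\mathscr F_t],\qquad z=\mathbb E\big[\phi(N_T)(\mathcal J\mathsf Y)_T\big]\in\mathbb R^2.$$

By (12) and $\mathbb E[N_T(-1)^{N_T}]=-\tau e^{-2\tau}$, as $l\to\infty$,

$$z\to a\Big(\tfrac14(1-e^{-4\tau})+c\tau e^{-2\tau},\ -\tau e^{-2\tau}-c\tau\Big).$$

In the limit, $P\cdot z=a\big(\tfrac14(1-e^{-4\tau})-\tfrac19\big)>0$ and $|P|/|z|\le\sqrt{10}/(a\sqrt\tau)<\Lambda/6$. Fix $l$ such that $P\cdot z>0$ and $|P|/|z|<\Lambda/6$. With $\perp$ denoting rotation by a right angle, write

$$P=\alpha z+\gamma z^\perp,\qquad\alpha>0,\qquad\sqrt{\alpha^2+\gamma^2}<\Lambda/6.$$

Choose $\vartheta\in(0,1]$ with $\vartheta|\gamma|<\alpha$. A logarithmic cutoff gives $\chi\in C_c^\infty(\mathbb R^2;[0,1])$, equal to $1$ on $\{|w|\le2|z|\}$, with $|w||\nabla\chi(w)|\le\vartheta$. Choose a saturation $S$ such that $(S(w_1),S(w_2))=w$ near $\operatorname{supp}\chi$. For $(\alpha',\gamma')$ in a small closed neighbourhood of $(\alpha,\gamma)$, put

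$$F(w)=\alpha'\big(S(w_1),S(w_2)\big)+\gamma'\chi(w)w^\perp.$$

The symmetric part of $DF$ is at least $\alpha'-\vartheta|\gamma'|>0$ on $\operatorname{supp}\chi$, and it is nonnegative elsewhere. The Lipschitz constant of $F$ is at most $\alpha'+2|\gamma'|<\Lambda/2$. Also $|F|\le B$ for a constant $B$ independent of $(\alpha',\gamma')$.

Choose $\psi$ with $\psi'\in C_c^\infty$ and $\psi'\ge B|\phi'|$. For $j=0,1$, let $X^{\varepsilon,j}$ be given by Lemma 3 with $u=jP\cdot\phi+\psi$ and $v=0$. Put $m=\mathbb E\Phi(X^{\varepsilon,0}_T)$. Then

$$z^\varepsilon:=\varepsilon^{-1}\big(\mathbb E\Phi(X_T^{\varepsilon,1})-m\big)\to z.$$

For small $\varepsilon$ we can thus choose $(\alpha',\gamma')$ with $F(z^\varepsilon)=P$. Define

$$g(x,\mu)=\varepsilon\,\phi(x)\cdot F\Big(\frac{\mu(\Phi)-m}\varepsilon\Big)+\varepsilon\psi(x).$$

Since $F(0)=0$ and $F(z^\varepsilon)=P$, both $X^{\varepsilon,0}$ and $X^{\varepsilon,1}$ solve the MV-FBSDE, and their terminal laws differ. The derivative of the lift of $g$ at $\xi$ in the direction $\zeta$ is

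$$\phi(\xi)\cdot DF\;\mathbb E[\phi(\xi)\zeta]+\varepsilon\big(\phi'(\xi)\cdot F+\psi'(\xi)\big)\zeta.$$

Its inner product with $\zeta$ is nonnegative. Since $|\phi|^2\le2$, its norm is at most $(2\operatorname{Lip}F+O(\varepsilon))\|\zeta\|\le\Lambda\|\zeta\|$ for small $\varepsilon$. Undoing the shift completes the proof. ∎

## References

[1] S. Ahuja, W. Ren and T.-W. Yang. Forward-backward stochastic differential equations with monotone functionals and mean field games with common noise. arXiv:1611.04680.

[2] D. Applebaum. *Lévy Processes and Stochastic Calculus*. Cambridge University Press, 2009.

[3] J.-B. Baillon and G. Haddad. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.* 26, 1977.

[4] C. Bertucci, J.-M. Lasry and P.-L. Lions. Some remarks on mean field games. *Comm. Partial Differential Equations* 44, 2019.

[5] C. Bertucci and C. Meynard. A study of common noise in mean field games. arXiv:2412.12741.

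[6] R. Buckdahn, J. Li, S. Peng and C. Rainer. Mean-field stochastic differential equations and associated PDEs. *Ann. Probab.* 45:824–878, 2017.

[7] P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton University Press, 2019.

[8] R. Carmona and F. Delarue. Mean field forward-backward stochastic differential equations. arXiv:1211.4186.

[9] J.-F. Chassagneux, D. Crisan and F. Delarue. A probabilistic approach to classical solutions of the master equation for large population equilibria. *Mem. Amer. Math. Soc.* 280(1379), 2022.

[10] C. Feng and C. Garry. Well-posedness of fully coupled McKean-Vlasov FBSDEs with jumps under full-tuple law dependence. arXiv:2608.23203.

[11] W. Gangbo, A. R. Mészáros, C. Mou and J. Zhang. Mean field games master equations with nonseparable Hamiltonians and displacement monotonicity. *Ann. Probab.* 50, 2022.

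[12] X. Guo, H. Pham and X. Wei. Itô's formula for flows of measures on semimartingales. *Stochastic Process. Appl.* 159:350–390, 2023.

[13] Y. Hu and S. Peng. Solution of forward-backward stochastic differential equations. *Probab. Theory Related Fields* 103, 1995.

[14] J. Li. Mean-field forward and backward SDEs with jumps and associated nonlocal quasi-linear integral-PDEs. *Stochastic Process. Appl.* 128:3118–3180, 2018.

[15] W. Li and H. Min. Fully coupled mean-field FBSDEs with jumps and related optimal control problems. arXiv:1812.10254.

[16] J. Liu and J. Zhang. A probabilistic interpretation of the master equation arising from mean field games with jump diffusion. arXiv:2601.19084.

[17] C. Meynard. Monotone solutions to mean field games master equation in the $L^2$-monotone setting. arXiv:2505.10045.

[18] C. Mou, J. Zhang and J. Zhou. Local well-posedness of general mean field game master equations. arXiv:2606.29132.

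[19] E. Shamarova and R. Sá Pereira. Forward-backward SDEs with jumps and classical solutions to nonlocal quasilinear parabolic PDEs. arXiv:1608.03584.

[20] J. Yong. Finding adapted solutions of forward-backward stochastic differential equations: method of continuation. *Probab. Theory Related Fields* 107, 1997.
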